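# How Much Can Be Saved over Rounding Up? A Square-Root Threshold for Minimizing Total Cellular Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract**—An operator that can defer traffic must decide how many channels to install at each of its $J$ base stations, so that a known set of flows meets its deadlines. Azimi et al. solve this Minimize Total Capacity (MTC) problem with at most $\mathrm{OPT}+J$ channels by rounding up a linear program. We determine how far the additive term can be lowered, in their model with integer capacities and one channel per flow at a time. Unless P = NP, no polynomial-time algorithm guarantees $\mathrm{OPT}+J-J^{1/2+\varepsilon}$ for any fixed $\varepsilon>0$. This holds even when the coverage regions are unit disks centered on a line, no point is covered three times, and no flow can be delayed by more than one time slot. Conversely, we give a deterministic polynomial-time algorithm that guarantees $\mathrm{OPT}+J-\lfloor\sqrt J/13\rfloor$ for arbitrary coverage regions and rates. Thus the exponent $1/2$ is exact, unless P = NP.

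## I. Introduction

Cellular traffic is uneven in time and space, and part of it can wait. A network therefore needs fewer channels if it can postpone a flow or move it to a neighboring base station (BS). Azimi et al. [1] studied the resulting planning problems. When all BSes receive the same capacity, they compute the optimum exactly. When capacities may differ, they show that minimizing the total is NP-hard.

**Rounding Up.** Their algorithm for the second problem solves a linear program (LP) and rounds every capacity up. It may waste one channel per BS. One could hope to avoid most of this waste by coordinating the rounding, especially when each BS overlaps only a few neighbors.

**Problems Addressed.** We ask how many of the $J$ extra channels an efficient algorithm can be guaranteed to save.

- We construct networks on a line for which saving $J^{1/2+\varepsilon}$ channels is NP-hard. In particular, even $\mathrm{OPT}+0.999J$ is out of reach on these networks, unless P = NP.
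- We show that $\Omega(\sqrt J)$ channels can be saved on every network.

The lower bound is caused by deferral. On the same line of BSes, the problem is polynomial if no flow may be delayed. One slot of slack is enough to express an arbitrary unit-cost covering integer program.

## II. Model, Problem Formulation, and Related Work

This section fixes the model, states the results, and places them among earlier work.

### A. Model

**Base Stations and Flows.** We use the main model of [1]. There are $J$ BSes and $n$ flows, all known in advance. BS $j$ has a coverage region and is assigned an integer capacity $k_j\ge0$. Each flow has a location, a size, an arrival time, and a deadline. Its *window* is the interval between the last two.

**Serving a Flow.** A flow is served on one channel of a covering BS, at a given rate that may depend on the flow, the BS, and the time interval. Preemption and hand-offs are allowed, but a flow never uses two channels at once. A capacity vector is *valid* if all flows can be completed within their windows.

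**The LP Relaxation.** The LP of [1] has a variable for the time that each flow spends at each BS in each elementary time interval. Let $P\subseteq[0,n]^J$ be the polytope of real capacity vectors for which it is feasible, with capacity constraints read as upper bounds on load. No BS ever needs more than $n$ channels. We use three properties of $P$.

1. Its integer points are exactly the valid vectors in $[0,n]^J$ [1, Lemmas 2 and 3, and proof of Theorem 3].
2. If $y\in P$, then $\lceil y\rceil\in P$.
3. Linear programs over $P$, with additional linear constraints, are solvable in polynomial time.

### B. Problem Formulation and Contributions

The MTC problem asks for a valid vector minimizing $\sum_j k_j$. We assume that a valid vector exists and denote the minimum by OPT. Theorem 3 of [1] achieves $\mathrm{OPT}+J$. We prove the following.

1. **Lower Bound.** For every fixed $0<\varepsilon<1/2$, achieving $\mathrm{OPT}+J-J^{1/2+\varepsilon}$ is NP-hard. This holds for unit disks on a line, static flows, unit rates, and at most one slot of slack per flow (Sections III and IV).
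2. **Matching Algorithm.** On every instance, $\mathrm{OPT}+J-\lfloor\sqrt J/13\rfloor$ is achievable in deterministic polynomial time (Section V).

Both statements concern additive error. Our hard instances have OPT much larger than $J$, so they give no constant lower bound on the approximation ratio.

### C. Related Work

**Capacity Planning and Covering.** We know of no earlier improvement on the additive guarantee of [1], and no hardness result stated for MTC beyond its NP-hardness. Covering integer programs have mostly been studied through multiplicative guarantees [2], [3]. Additive gaps are studied in [4] for structured set systems. Hardness of hypergraph vertex cover [5] gives gaps that are a constant fraction of the number of vertices. The direct encoding of that problem in MTC needs arbitrary coverage regions, and such gaps do not locate a second-order term. Geometric covering with capacities, but without deadlines, is treated in [6].

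**Techniques.** Our reduction passes through sparse solutions of linear systems. Their inapproximability, and the use of tables of indicator variables, go back to Arora et al. [7] and Amaldi and Kann [8]. We need a version with a nearly linear gap that tolerates small errors, and we prove it as a tool (Lemma 3). It uses standard fingerprints modulo primes and the expanders of Guruswami, Umans, and Vadhan [9], whose additivity in characteristic two was noted by Cheraghchi [10]. Amplifying a gap through a disperser is an established idea; see Umans [11]. One step of our algorithm guesses a block of coordinates on which an unknown sparse vector vanishes. That idea comes from information-set decoding [12], [13].

## III. Covering Programs on a Line of Base Stations

We first show that a very simple network can simulate general covering constraints.

**Covering Programs.** A *covering program* minimizes $\sum_{j=1}^J z_j$ over nonnegative integer vectors, subject to rows of the form $\sum_j A_jz_j\ge b$. In each row, $b$ is a positive integer and the $A_j$ are nonnegative integers, not all zero.

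**Line Instances.** BS $j$ covers the unit disk centered at $(3j/2,0)$. This center is covered by BS $j$ alone, and we call it *site* $j$. For $0\le j\le J$, *junction* $j$ is the point $(3j/2+3/4,0)$. It is covered by those of BSes $j$ and $j+1$ that exist. No point of the plane lies in three disks.

A *line instance* has static flows at sites and junctions, unit rates, and integer times and sizes. The window of each flow exceeds its size by at most one. A *slot* is a unit interval with integer endpoints. A *rigid* flow has size one and a single slot as its window.

If no flow has any slack, such an instance is easy. By Hall's theorem, validity then amounts to lower bounds on sums of consecutive capacities, and this system is totally unimodular.

**Construction.** Given a covering program, let $b_{\rm sum}$ be the sum of its right-hand sides. Its optimum is at most $b_{\rm sum}$. Put
$$L=2b_{\rm sum}+1,\qquad B=2Lb_{\rm sum}.$$
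In an initial slot, release $B$ rigid flows at every site. This forces $k_j=B+z_j$ with $z_j\ge0$.

Each row then receives its own period of time, disjoint from all others. Fix a row $\sum_jA_jz_j\ge b$, and shift time so that its last slot is $[0,1]$. Put $V=bL$ and $T_j=A_jL+1$. Release the following flows.

1. At site $j$, release $V$ *deferrable* flows of size $T_j$ with window $[-T_j,1]$.
2. At site $j$, in each slot $\tau$ of $[-T_j,0]$, release $B-V+e_\tau$ rigid flows. Here the $e_\tau$ are nonnegative integers that sum to $V$ and differ by at most one.
3. In the last slot, release $B-2V$ rigid flows at every site and $V$ rigid flows at every junction.

**Proof of Correctness.**

**Lemma 1:** *The optimum of this line instance is $JB$ plus the optimum of the covering program. The instance is built in time polynomial in the size of the program written in unary.*

PROOF: The time bound is immediate. Let $z$ satisfy the program, set $k_j=B+z_j$, and fix a row. Choose integers $0\le r_j\le A_jz_jL$ with $\sum_jr_j=V$.

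At BS $j$, let $r_j$ deferrable flows run without a break and finish at time $0$. Each of the other $V-r_j$ flows pauses for one slot before time $0$. Slot $\tau$ needs at least $(e_\tau-z_j)_+$ paused flows. Since the $e_\tau$ differ by at most one and $z_j$ is an integer,
$$\sum_\tau(e_\tau-z_j)_+=(V-z_jT_j)_+\le V-r_j .$$
So there are enough pauses.

Let $R_j=r_1+\dots+r_j$, so that $R_0=0$ and $R_J=V$. In the last slot, BS $j$ takes $V-R_{j-1}$ flows from junction $j-1$ and $R_j$ flows from junction $j$. This serves every junction flow. The load of BS $j$ is
$$(B-2V)+(V-r_j)+(V-R_{j-1})+R_j=B.$$
Hence $k$ is valid.

Conversely, let $k_j=B+z_j$ be an optimal valid vector. By the first part, $\sum_jz_j\le b_{\rm sum}<L/2$. The flows of a row have total size $B\sum_j(T_j+1)+V$, and BS $j$ can serve them only during $[-T_j,1]$. Therefore
$$\sum_j z_j(A_jL+2)\ge bL .$$
This gives $\sum_jA_jz_j>b-1$, so the row is satisfied. ∎

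## IV. Lower Bound for the MTC Problem

We reduce from Subset Sum in two stages. First we build a linear system that has a very sparse solution on yes-instances, and no moderately sparse approximate solution on no-instances. We then attach integer variables that charge a solution for its support.

### A. Hash Functions

**Tools.** We use three published facts.

*Fact 1* ([9, Theorem 3.3]). Let $E\in\mathbb F_q[X]$ be irreducible of degree $N\ge2$, and let $h,d$ be positive integers. For $y\in\mathbb F_q$ and $f\in\mathbb F_q[X]$ of degree less than $N$, define
$$\Gamma_y(f)=\big((f^{h^i}\bmod E)(y)\big)_{i=0}^{d-1}\in\mathbb F_q^d .$$
Every set $S$ of at most $h^d$ such polynomials satisfies $\sum_y|\Gamma_y(S)|\ge(q-Nhd)|S|$.

*Fact 2* (Loomis–Whitney [14]). If all $d+1$ coordinate-deleting projections of a set of $(d+1)$-tuples have size at most $M$, then the set has size at most $M^{(d+1)/d}$.

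*Fact 3.* There is an absolute constant $C$ with the following property. For integers $H\ge2K\ge2$, one can build in time polynomial in $H$ a bipartite graph with $H$ vertices per side and degrees at most $(H/K)^C$. In it, any $K$ left vertices and any $K$ right vertices are joined by an edge. This is the expander mixing lemma applied to an $O(\log(H/K))$-th power of an explicit constant-degree expander; see [15].

**Parameters.** Fix an integer $d\ge2$, to be chosen later from $\varepsilon$. A Subset Sum instance consists of nonnegative integers $v_0,v_1,\dots,v_N$. It asks whether $\sum_{i=1}^N p_iv_i=v_0$ for some $p\in\{0,1\}^N$.

Let $u$ be the least power of two with $u\ge4d^2N$, and put
$$q=u^{d(d+1)},\quad h=q^{1-1/d},\quad K=h^{d^2}=q^{d^2-d},\quad \eta=u^{-d},\quad \delta=\eta/K .$$
The numbers $q$, $K$ and $1/\delta$ are polynomial in $N$. By appending zeros to the instance, we may assume $N\ge2$, $\sum_{i=0}^Nv_i<2^N$, and $K^2\le2^N$.

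The polynomial $E$ can be found in deterministic polynomial time [16]. Since $q$ and $h$ are powers of two, each $\Gamma_y$ is additive. For a tuple $Z$ of field elements, let $\Gamma_Z$ be the concatenation of the corresponding maps.

**Lemma 2:** *If $|S|\le K$ and $Z$ is uniform in $\mathbb F_q^d$, then $\mathbb E\,|\Gamma_Z(S)|\ge(1-\eta/2)|S|$.*

PROOF: Put $\gamma=Nhd/q=Nd/u^{d+1}$. We show by induction on $r$ that, if $|S|\le h^{dr}$, a uniform $r$-tuple gives an expected image size of at least $(1-\gamma)^r|S|$. The case $r=0$ is trivial.

For $r\ge1$, split $S$ into at most $h^{d(r-1)}$ blocks of size at most $h^d$. Given the first element $y$ of the tuple, keep in each block one polynomial for each value that $\Gamma_y$ takes on it. By Fact 1, at least $(1-\gamma)|S|$ polynomials are kept in expectation. At most $h^{d(r-1)}$ kept polynomials share any value of $\Gamma_y$. Apply the induction hypothesis to each such class and sum.

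Finally, $(1-\gamma)^d\ge1-d\gamma\ge1-\eta/2$. ∎

### B. A Linear System for Subset Sum

**Fingerprints.** Assign a distinct prime $\pi_y\le q^2$ to each $y\in\mathbb F_q$. For a bit string $p$ of length $i\le N$, define
$$\phi_y(p)=\Big(\Gamma_y\Big(\sum_{l\le i}p_lX^{l-1}\Big),\ \sum_{l\le i}p_lv_l\bmod\pi_y\Big)\in\Omega_y:=\mathbb F_q^d\times\mathbb Z_{\pi_y}.$$
For a tuple $Y$, define $\phi_Y$ by concatenation, with values in the product group $\Omega_Y$. By additivity, there are computable elements $g_{Y,i}\in\Omega_Y$ such that every $p$ of length $i-1$ satisfies
$$\phi_Y(p0)=\phi_Y(p),\qquad \phi_Y(p1)=\phi_Y(p)+g_{Y,i}.$$

**Variables.** For each $1\le i\le N$, we use the following *tables* of nonnegative variables.

- For each $Y\in\mathbb F_q^{d+1}$, a table $\mu^i_Y(s)$ indexed by $s\in\Omega_Y$.
- For each $Z\in\mathbb F_q^{d}$, a table $\nu^i_Z(s)$ indexed by $s\in\Omega_Z$.

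There are $t=N(q^{d+1}+q^d)\le q^{d+2}$ tables, each with at most $q^{(d+2)(d+1)}$ entries. Add unused variables to bring the total to exactly $H=q^{(d+2)^2}$, and let $w$ be the vector of all variables. Also let $\mu^0_Y(s)$ be the constant $1$ for $s=0$, and $0$ otherwise.

**Constraints.** A superscript $-j$ deletes the $j$-th component of a tuple. For all choices of indices, we require:

- (C1) $\mu^{i-1}_Y(s)\le\mu^i_Y(s)+\mu^i_Y(s+g_{Y,i})$.
- (C2) $\mu^i_Y(s)\le\nu^i_{Y^{-j}}(s^{-j})$.
- (C3) $\sum_s\nu^i_Z(s)\le1$.
- (C4) $\nu^N_Z(s)\le0$, unless each of the $d$ residues in $s$ equals $v_0$ modulo its prime.

Each constraint has the form $c\cdot w\ge\beta$, with $c_e\in\{-1,0,1,2\}$ for every variable $e$ and $\beta\in\{-1,0,1\}$.

**Proof of Correctness.**

**Lemma 3:** *(a) On a yes-instance, the system has a 0/1 solution with exactly $t$ ones.*

*(b) Suppose that some $w\ge0$ violates each constraint by at most $\delta$ and has fewer than $2K$ entries exceeding $\delta$. Then the instance is a yes-instance.*

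PROOF: For (a), take a solution of the instance. In every table with superscript $i$, put a single one at the fingerprint of its first $i$ bits.

For (b), write $\bar\nu=(\nu-\delta)_+$. For a string $p$ of length $i\ge1$, let $\theta(p)$ be the $(\eta q^d)$-th largest of the $q^d$ numbers $\bar\nu^i_Z(\phi_Z(p))$. Here $\eta q^d=(q/u)^d$ is an integer and is at least $4$. For the empty string, put $\theta=1$.

*Step 1: few strings carry weight.* We claim that, for each length $i$,
$$|\{p:\theta(p)>0\}|\le K\qquad\text{and}\qquad\sum_p\theta(p)\le4/\eta. \tag{1}$$
This is clear for $i=0$. For $i\ge1$ and $\lambda\ge0$, let
$$S_\lambda=\{p\in\{0,1\}^i:\theta(p)>\lambda\},\qquad T_\lambda=\{(Z,s):\bar\nu^i_Z(s)>\lambda\}.$$
By assumption, $|T_\lambda|<2K$.

Take $S\subseteq S_\lambda$ with $|S|\le K$, and count the distinct pairs $(Z,\phi_Z(p))$ with $p\in S$. By Lemma 2, there are at least $(1-\eta/2)q^d|S|$. Each $p\in S$ contributes at most $(1-\eta)q^d$ pairs outside $T_\lambda$. Hence
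$$|S|\le\frac{2|T_\lambda|}{\eta q^d}<K.$$
So $S_\lambda$ has no subset of size $K$, and this inequality applies to $S=S_\lambda$ itself. Taking $\lambda=0$ gives the first part of (1). Integrating over $\lambda$ and using (C3) gives the second:
$$\sum_p\theta(p)\le\frac{2}{\eta q^d}\sum_{Z,s}\bar\nu^i_Z(s)\le\frac{2(1+\delta)}{\eta}\le\frac4\eta .$$

*Step 2: some weight survives to length $N$.* For $p$ of length $i$, write $m_Y(p)=\mu^i_Y(\phi_Y(p))$. With $Y$ uniform in $\mathbb F_q^{d+1}$, define
$$\Psi_i=\sum_{p\in\{0,1\}^i}\mathbb E_Y\min\{m_Y(p),\theta(p)\}.$$
Then $\Psi_0=1$.

For $p'$ of length $i\ge1$, call $Y$ *bad* for $p'$ if $\bar\nu^i_Z(\phi_Z(p'))>\theta(p')$ for all $d+1$ tuples $Z=Y^{-j}$. Fewer than $\eta q^d$ tuples $Z$ satisfy this inequality. By Fact 2, $Y$ is bad with probability at most $\eta^{1+1/d}=\eta/u$. If $Y$ is not bad, then (C2) gives $m_Y(p')\le\theta(p')+2\delta$.

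Now let $p$ have length $i-1$. If $Y$ is bad for neither $p0$ nor $p1$, then (C1) gives
$$\sum_{x\in\{0,1\}}\min\{m_Y(px),\theta(px)\}\ge m_Y(p0)+m_Y(p1)-4\delta\ge m_Y(p)-5\delta .$$
For every $Y$, the left side is nonnegative and the term of $p$ is at most $\theta(p)$. Replacing $p$ by its two extensions therefore loses at most $5\delta+(2\eta/u)\theta(p)$ in expectation, and loses nothing if $\theta(p)=0$. By (1),
$$\Psi_i\ge\Psi_{i-1}-5\delta K-8/u\ge\Psi_{i-1}-13/u .$$
Since $u\ge16N$, we obtain $\Psi_N>0$.

*Step 3: a surviving string is a solution.* Some $p$ of length $N$ has $\theta(p)>0$. Thus at least $(q/u)^d$ tuples $Z$ have $\nu^N_Z(\phi_Z(p))>\delta$. By (C4), every prime belonging to such a tuple divides $\sum_ip_iv_i-v_0$. These tuples involve at least $q/u\ge N$ distinct primes. The difference has absolute value less than $2^N$, so it is zero. ∎

### C. From Sparsity to Capacity

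**Detectors.** Take $K^2$ distinct polynomials of degree less than $N$, and call them *detectors*. Build the graph of Fact 3. Identify its right vertices with the $H$ variables. Identify the $q^{d+d^2}\le H$ possible pairs $(Z,\Gamma_Z(f))$, for $Z\in\mathbb F_q^d$, with distinct left vertices.

A detector $f$ *watches* every variable adjacent to one of its pairs $(Z,\Gamma_Z(f))$. It watches at most
$$\Delta=q^d(H/K)^C=q^{O(d)}$$
variables, where the implied constant is absolute. By Lemma 2, any $K$ detectors have at least $K$ distinct pairs. By Fact 3, they leave fewer than $K$ variables unwatched.

Fewer than $K$ variables are watched by more than $K\Delta$ detectors. We stop watching those variables. The resulting relation has two properties:

- (D1) Each variable is watched by at most $K\Delta$ detectors.
- (D2) Any $K$ detectors leave fewer than $2K$ variables unwatched.

**The Covering Program.** Use an integer $z_e$ for each variable $e$, and an integer $x_f$ for each detector $f$. Thus $J=H+K^2$. Put $\Lambda=K^2/\delta$. Minimize $\sum_ez_e+\sum_fx_f$ subject to:

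- (R1) $\sum_ez_e\ge t\Lambda$.
- (R2) $\sum_e(1+c_e)z_e\ge(t+\beta)\Lambda$, for each constraint $c\cdot w\ge\beta$ among (C1)–(C4).
- (R3) $\Lambda x_f+\sum_{e'\ne e}z_{e'}\ge t\Lambda$, whenever $f$ watches $e$.

This is a covering program in the sense of Section III. For fixed $d$, its size in unary is polynomial in $N$.

**Lemma 4:** *On a yes-instance, the optimum is at most $t\Lambda+tK\Delta$. On a no-instance, it exceeds $t\Lambda+K^2-K$.*

PROOF: On a yes-instance, take $w$ from Lemma 3(a) and set $z=\Lambda w$. Set $x_f=1$ if $f$ watches a variable in the support of $w$, and $x_f=0$ otherwise. All rows hold, and (D1) bounds the cost.

Conversely, suppose that a solution costs at most $t\Lambda+K^2-K$. By (R1), at least $K$ detectors have $x_f=0$. Put $w=z/\Lambda$, so that $\sum_ew_e\le t+\delta$. By (R2), every constraint satisfies $c\cdot w\ge\beta-\delta$. By (R3), every variable watched by a detector with $x_f=0$ has $w_e\le\delta$. By (D2), fewer than $2K$ entries of $w$ exceed $\delta$. Lemma 3(b) now shows that the instance is a yes-instance. ∎

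**Theorem 1:** *Fix $0<\varepsilon<1/2$. Unless P = NP, no polynomial-time algorithm for MTC always returns a valid vector of total capacity at most $\mathrm{OPT}+J-J^{1/2+\varepsilon}$. This holds even for line instances written in unary.*

PROOF: We have $H+K+tK\Delta\le q^{d^2+O(d)}$, while $J^{1/2+\varepsilon}\ge q^{(1+2\varepsilon)(d^2-d)}$. Choose the constant $d$ so that the first quantity is at most the second. Then
$$J-J^{1/2+\varepsilon}\le K^2-K-tK\Delta .$$
Convert the covering program to a line instance by Lemma 1, and run the supposed algorithm. By Lemma 4, its total is at most $JB+t\Lambda+K^2-K$ exactly on yes-instances. This decides Subset Sum in polynomial time. ∎

## V. A Matching Algorithm for the MTC Problem

We now return to arbitrary instances. No saving of order $\sqrt J$ can be proved against the LP optimum alone. For example, $J$ disjoint cells with one tiny flow each have LP value near zero and $\mathrm{OPT}=J$. Instead, we guess OPT and use the fact that the corresponding slice of $P$ contains an integer point.

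**Savings.** For an integer $W$, let $Q=\{y\in P:\sum_jy_j=W\}$. Define the *saving* of $y\in Q$ by
$$\sigma(y)=\sum_j\big(y_j-\lceil y_j\rceil+1\big).$$
Each term lies in $(0,1]$, and equals $1$ when $y_j$ is an integer. The valid vector $\lceil y\rceil$ has total capacity $W+J-\sigma(y)$.

We can maximize $\sigma$ on a line segment in $Q$ in polynomial time. It changes only where a nonconstant coordinate is an integer, and there are at most $J(n+1)$ such points.

**Algorithm Description.** Let $G=\lfloor\sqrt J/13\rfloor$. If $G=0$, use the algorithm of [1]. Otherwise, do the following for each integer $0\le W\le nJ$ with $Q\ne\emptyset$.

1. Find a point $y^0\in Q$, and put $o_j=\lceil y^0_j\rceil-1$.
2. Let $D$ be the set of indices $j$ for which some point of $Q$ has $j$-th coordinate $o_j-1$. Find one such point $y^j$ for each $j\in D$.
3. If $|D|\ge J/2$, give each ordered pair of distinct $i,j\in D$ the weight $\omega(i,j)=\min\{1,|y^i_j-o_j|\}$. Starting from $T=D$, repeatedly delete an index of largest incoming plus outgoing weight within $T$, until $|T|=4G$. Compute the average $\bar y$ of the points $y^i$, $i\in T$.
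4. If $|D|<J/2$, let $U$ be the complement of $D$. By linear programming, find $y^*$ maximizing $\sum_{j\in U}\min\{1,y_j-o_j\}$ over the points of $Q$ with $y_j\ge o_j$ on $U$. Also choose $5G$ disjoint blocks of $G$ indices in $U$. For each block, find a point of $Q$ that equals $o$ on it, if there is one.
5. Maximize $\sigma$ on the segment from $y^0$ to each point computed above.

Round up all points found, and return the cheapest result. The sets required in steps 3 and 4 exist because $J\ge169G^2$.

**Proof of Correctness and Performance.**

**Lemma 5:** *The segment between $y,y'\in Q$ contains a point with saving at least $\frac14\sum_j\min\{1,|y_j-y'_j|\}$.*

PROOF: Choose a uniform point of the segment. Its $j$-th coordinate is uniform on an interval of length $\lambda=|y_j-y'_j|$. If $\lambda\le1$, the $j$-th term of $\sigma$ has mean at least $\lambda/2$. If $\lambda>1$, the interval contains $\lfloor\lambda\rfloor$ full periods of that term, so the mean is at least $\lfloor\lambda\rfloor/(2\lambda)\ge1/4$. Sum over $j$. ∎

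**Theorem 2:** *The algorithm runs in deterministic polynomial time. It returns a valid vector of total capacity at most $\mathrm{OPT}+J-\lfloor\sqrt J/13\rfloor$.*

PROOF: Validity and running time follow from the properties of $P$. Assume $G\ge1$, and consider the iteration $W=\mathrm{OPT}$. Here $Q$ contains an integer point $z$. Suppose, for a contradiction, that every point found has saving less than $G$.

Translate coordinates so that $o=0$. This does not change $\sigma$. Now $0<y^0_j\le1$ and $\sum_jy^0_j=\sigma(y^0)<G$. By step 5, Lemma 5, and the triangle inequality, each point $y$ computed in steps 2–4 satisfies
$$\sum_j\min\{1,|y_j|\}<5G. \tag{2}$$

*Case 1: $|D|\ge J/2$.* By (2), the total weight within $D$ is less than $5G|D|$. A deletion from a set of size $r$ removes at least a $2/r$ fraction of its weight. So the average weight of an ordered pair never increases. The final weight within $T$ is therefore at most
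$$\frac{5G\,(4G)^2}{|D|}\le\frac{160G^3}{J}\le G .$$
Hence at least $2G$ indices $j\in T$ have incoming weight at most $1/2$. For such a $j$, the truncation in $\omega$ is inactive, so $\sum_{i\in T\setminus\{j\}}|y^i_j|\le1/2$. Since $y^j_j=-1$,
$$-\frac{3}{8G}\le\bar y_j\le-\frac1{8G}.$$
Each of these $2G$ coordinates contributes more than $1/2$ to $\sigma(\bar y)$. Thus $\sigma(\bar y)>G$, a contradiction.

*Case 2: $|D|<J/2$.* Every $j\in U$ has $z_j\ge0$. Otherwise, the segment from $y^0$ to $z$ would contain a point with $j$-th coordinate $-1$, which would put $j$ in $D$. So $z$ is feasible for the maximization in step 4. By (2),
$$|\{j\in U:z_j\ne0\}|=\sum_{j\in U}\min\{1,z_j\}\le\sum_{j\in U}\min\{1,y^*_j\}<5G .$$
Therefore $z$ vanishes on one of the $5G$ blocks. For that block, the algorithm finds a point with $G$ integer coordinates. Its saving is at least $G$, again a contradiction. ∎

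## VI. Conclusions

The guarantee $\mathrm{OPT}+J$ of [1] can be improved by $\Omega(\sqrt J)$ channels on every network. Unless P = NP, it cannot be improved by $J^{1/2+\varepsilon}$ channels, even on a line of unit disks with one slot of slack per flow.

The same threshold holds for unit-cost covering programs with $J$ variables written in unary. Lemma 4 is a statement about such programs, and the algorithm uses only the three properties of $P$, which they share.

Two questions remain open. The first is whether the best saving is exactly of order $\sqrt J$. The second is whether geometry allows a larger saving when each BS needs only a constant number of channels, since our hard instances use polynomially large capacities.
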